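# Minimax rates for nonparametric mixtures with many subpopulations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A sample of size $n$ is drawn from a mixture of at most $p$ subpopulations, within each of which $k$ coordinates are independent. The marginals and mixing proportions are arbitrary, so the mixture need not be identifiable. Error is measured by a transport distance between mixing distributions, with the average Kolmogorov distance between marginals as its cost. For large $n$, with $p\ge(\log n)^2$ and $p^3k^2\le n^{9/10}$, we show that the minimax risk is at least a constant multiple of
$$\rho=\min\Big[1,\ \frac{\log p}{\{k\min(k,\log n)\}^{1/2}}\Big].$$
In this range a minimum-distance estimator attains $\rho$ up to an absolute constant when $k\ge p^2(\log n)^5$, and up to a factor of order $(\log p)^{11}$ for every smaller $k$. In the same range, uniformly consistent estimation is possible if and only if $k/\log p\to\infty$.

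*Some key words:* Conditional independence; Latent class model; Minimax risk; Moment matching; Partial identification; Wasserstein distance.

## 1. INTRODUCTION

Consider $k$ measurements on an individual who belongs to one of $p$ unobserved classes, and suppose that they are independent within each class. Hall et al. (2005) argued that high dimension is an asset in this problem, because it allows the classes to be recovered without a parametric model. They bounded the dimension needed by their algebraic method below by a quantity of order $\log p$, and above by one of order $p\log p$.

Algebraic inversion leaves out exceptional mixtures, and its error constants are uncontrolled near them. This matters when $p$ is large, since some classes may then be rare, or may closely resemble combinations of others. Here we ask how accurately *every* mixture can be estimated, as a function of $n$, $k$ and $p$ jointly.

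We answer this when $(\log n)^2\le p$ and $p^3k^2\le n^{9/10}$. If $k\ge p^2(\log n)^5$, the minimax error per coordinate has exact order
$$\frac{\log p}{(k\log n)^{1/2}}.$$
Thus the number of classes costs only a logarithmic factor, and added coordinates reduce the worst-case error far faster than added individuals. For smaller $k$ we determine the rate up to a power of $\log p$; it becomes $k^{-1}\log p$, capped at one, when $k\le\log n$. The critical dimension for uniform consistency has exact order $\log p$.

The upper bounds rest on deterministic inequalities that turn closeness of two mixtures into closeness of their classes. These are stated in § 2. Estimation is treated in § 3, and least favourable mixtures are constructed in § 4.

Hall & Zhou (2003) studied $p=2$, and Elmore et al. (2005) supplied the algebra for general $p$. Allman et al. (2009) proved identifiability under linear independence of marginals, and generic identifiability from $O(\log p)$ binary coordinates. Other sufficient conditions are given by Tahmasebi et al. (2018), Lovitz & Petrov (2023) and Wang & Yuan (2026). Bonhomme et al. (2016) and Gassiat et al. (2018) treat estimation under rank conditions, and Gordon et al. (2024) give sample sizes exponential in $p$ under coordinatewise separation. Rates without separation are known for parametric mixtures with fixed $p$ (Heinrich & Kahn, 2018; Wu & Yang, 2020; Doss et al., 2023).

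The closest results concern binary coordinates that are identically distributed within a class. There Tian et al. (2017) and Vinayak et al. (2019) obtained the rate $\{k\min(k,\log n)\}^{-1/2}$, for $k$ up to a power of $n$, by polynomial approximation on an interval. Where our bounds match, allowing arbitrary and unrelated marginals costs exactly a factor of order $\log p$.

## 2. DETERMINISTIC RECOVERY OF THE MIXING DISTRIBUTION

### 2·1. *Distances*

A subpopulation is a product law $x=x_1\otimes\cdots\otimes x_k$. Let $\mathcal G_p$, where $p\ge2$, be the set of probability distributions $G$ on at most $p$ such laws. The observed distribution is $\Phi_G=\sum_xG(x)x$.

Write $\tau_i(x,y)=\sup_E|x_i(E)-y_i(E)|$ and $h_i(x,y)=1-\int(dx_i\,dy_i)^{1/2}$. Put
$$d=\sum_i\tau_i,\qquad H=\sum_ih_i,$$
and let $d_I$ and $H_I$ denote the sums over $i\in I$. Since $\tau_i^2\le2h_i$, we have $d^2\le2kH$.

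Let $W(G,G')$ be the least value of $E\,d(x,y)$ over couplings of $x\sim G$ and $y\sim G'$. By duality it is the largest value of $\int f\,d(G-G')$ over functions $f$ that are $1$-Lipschitz for $d$ and take values in $[0,k]$. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2·2. *Approximate inversion*

**THEOREM 1.** *Let $G,G'\in\mathcal G_p$, and suppose that $\sup_E|\Phi_G(E)-\Phi_{G'}(E)|\le\eta$, where $0<\eta<1$. Put $m=\log(1/\eta)$. Then $W=W(G,G')$ satisfies*
$$W\le C(k\log p)^{1/2}+k\eta,\tag{2·1}$$
$$W\le C\log(p+m)\{(k/m)^{1/2}+pm^2\}+Ck\eta,\tag{2·2}$$
$$W\le C(\log p)^{11}\{(k/m)^{1/2}+\log p\}+k\eta^{9/10}.\tag{2·3}$$

The proof is in the Appendix. The coordinates may take values in arbitrary measurable spaces, so each may itself be a block of dependent measurements.

Inequality (2·1) is elementary, and reflects what can be achieved by classifying single observations. The other two resolve classes that are too close for classification. In both, about half of the coordinates first locate the class roughly.

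For (2·2), we discard the coordinates of high leverage and estimate moment tensors of a Euclidean representation of the classes. As in Doss et al. (2023), the low rank of these tensors removes the effect of the ambient dimension. Discarding coordinates is too costly when $p$ is large relative to $k$. For (2·3) we instead construct a statistic whose mean approximately indicates whether a class is near a prescribed set of classes.

## 3. ESTIMATING THE MIXING DISTRIBUTION

### 3·1. *Loss and estimator*

Let the coordinates now be real, and let $F_{xi}$ be the distribution function of $x_i$. Our loss is the metric
$$\Delta(G,G')=\min E\Big\{\frac1k\sum_{i=1}^k\sup_u|F_{xi}(u)-F_{yi}(u)|\Big\},$$
where the minimum is over couplings of $x\sim G$ and $y\sim G'$. One coupling serves all coordinates. The loss therefore penalises errors in the proportions, in the marginals, and in the assignment of marginals to classes. Given $n$ independent observations from $\Phi_G$, define
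$$R_n(k,p)=\inf_{\hat G}\sup_{G\in\mathcal G_p}E\,\Delta(\hat G,G).$$

Let $\mathcal C$ consist of the sets
$$\Big\{u\in\mathbb R^k:\ \sum_{j=1}^{2p}\prod_{i=1}^kf_{ji}(u_i)>0\Big\},$$
where, for each $i$, the real functions $f_{1i},\ldots,f_{2p,i}$ are constant on the cells of a common partition of the line into at most $p^2+1$ intervals. Let $\hat\Phi$ be the empirical distribution. Choose $\hat G\in\mathcal G_p$ to minimise
$$\|\Phi_{G}-\hat\Phi\|_{\mathcal C}=\sup_{E\in\mathcal C}|\Phi_{G}(E)-\hat\Phi(E)|$$
to within $n^{-1}$.

The class $\mathcal C$ is closed under inverse images by coordinatewise nondecreasing maps. The search can therefore be confined to marginals supported on the observed values, with masses that depend only on the ranks. In particular, $\hat G$ can be chosen measurably.

### 3·2. *Rates of convergence*

**THEOREM 2.** *Suppose that $n$ exceeds an absolute constant, that $p\ge(\log n)^2$ and that $p^3k^2\le n^{9/10}$. Let $\rho=\min[1,\{k\min(k,\log n)\}^{-1/2}\log p]$. Then*

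(a) *$R_n(k,p)\ge c\rho$;*

(b) *$R_n(k,p)\le C\rho$ if $k\ge p^2(\log n)^5$;*

(c) *$R_n(k,p)\le C\min\{(\log p)^{11}\rho,\ (k^{-1}\log p)^{1/2}\}$, with no further condition on $k$.*

*The estimator $\hat G$ attains both upper bounds.*

Since $\rho\ge\min(1,k^{-1}\log p)$, parts (a) and (c) show that, within the stated range, $R_n(k,p)\to0$ if and only if $k/\log p\to\infty$. If $p$ is a fixed power of $\log n$, they determine the risk for all admissible $k$ up to a power of $\log\log n$.

We do not know whether the factor $(\log p)^{11}$ can be removed. We make no claim that $\hat G$ can be computed efficiently.

## 4. LEAST FAVOURABLE MIXTURES

### 4·1. *Matching moments on a cone*

This section proves Theorem 2(a). Moment matching is a standard source of lower bounds; see Vinayak et al. (2019) and Wu & Yang (2020). To gain the factor $\log p$ we place the classes on many lines through one point. Moments of low order cancel between lines, and those of high order cancel along each line.

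Let $1\le r\le m$ be integers, and put $R=200r$ and $\delta=r/(10m)$. For $u\in\mathbb R^R$ write $|u|=R^{-1}\sum_l|u_l|$.

By random choice and Hoeffding's inequality, there is a set $\mathcal S\subset\{-1,1\}^R$ of size $\lfloor e^{R/16}\rfloor$, any two members of which agree in at least $R/4$ places and disagree in at least $R/4$ places. Its size exceeds $(eR/r)^r$, and hence the number of multilinear monomials of degree below $r$. Some signed measure $\chi$ on $\mathcal S$, of total variation norm one, therefore annihilates all polynomials of degree below $r$.

Next put $f(t)=\min(|t|/\delta,1)$. Suppose that a linear combination $P$ of $t^r,\ldots,t^m$ satisfies $|P-f|\le\frac12$ on $[-1,1]$. Bernstein's inequality on ellipses gives $|P(\zeta)|\le\frac32e^{m|\zeta|}$ for complex $\zeta$. Schwarz's lemma on the disc of radius $r/m$ then gives
$$|P(\delta)|\le\tfrac32(e/10)^r<\tfrac12,$$
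contradicting $f(\delta)=1$. By duality and Carathéodory's theorem there is thus a signed measure $a$ on $[-1,1]$, of norm one and with at most $m+1$ atoms, such that
$$\int t^j\,da=0\quad(r\le j\le m),\qquad\int f\,da\ge\tfrac12.$$

Let $\mu$ and $\mu'$ be twice the images, under $(s,t)\mapsto ts$, of the positive and negative parts of $\chi\otimes a$. They are probability measures on $[-1,1]^R$, each with at most $e^{R/16}(m+1)$ atoms. Their moments agree up to order $m$.

For distinct $s,s'\in\mathcal S$ we have $|ts-t's'|\ge\frac12\max(|t|,|t'|)$. Hence the function $ts\mapsto\operatorname{sgn}\{\chi(s)\}\min(|t|,\delta)$ is $4$-Lipschitz. Its integral against $\mu-\mu'$ is at least $\delta$. Every coupling of $\mu$ and $\mu'$ therefore satisfies
$$E|u-u'|\ge\delta/4.\tag{4·1}$$

### 4·2. *The lower bound*

If $k<200$, regard a fair binary first coordinate either as one class or as two degenerate classes, and keep the other coordinates fixed. The two representations have the same law and are at distance $1/(2k)$, which suffices.

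Otherwise take
$$m=\min(k,\lceil\log n\rceil),\qquad r=\lfloor\min(k,\log p)/200\rfloor,\qquad w^2=m/(32k).$$
For large $n$ we have $1\le r\le m$ and $R\le k$. The number of atoms is at most $p^{1/16}(p^{1/2}+2)\le p$.

Form $R$ disjoint groups of $\lfloor k/R\rfloor$ coordinates. Associate with $u$ the product law on $\{-1,1\}^k$ that has mean $wu_l$ throughout group $l$, and mean zero elsewhere. Then $\mu$ and $\mu'$ become $G,G'\in\mathcal G_p$, and (4·1) gives
$$\Delta(G,G')\ge w\delta/16\ge cr(km)^{-1/2}\ge c\rho.$$

By Parseval's identity, the squared $L_2$ distance between the two densities, relative to the uniform law, is at most
$$4\sum_{j>m}\binom kjw^{2j}\le4\sum_{j>m}(e/32)^j\le\tfrac49e^{-2m}.$$
It vanishes if $m=k$. In either case the laws of the two samples are within $\frac13$ in total variation distance. Le Cam's two-point inequality now proves Theorem 2(a). Adding independent uniform variables on $(0,1)$ to the coordinates gives the same bound with continuous marginals.

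## APPENDIX

### *Technical details*

In the proof of Theorem 1, $\mathcal X$ is the union of the supports of $G$ and $G'$, and $N=2p\ge|\mathcal X|$. We write $E_x$ and $\mathrm{pr}_x$ when one observation $X$ has law $x$. The total variation norm of a signed measure is $\|\cdot\|_1$.

### *Preliminary classification and proof of* (2·1)

**LEMMA A1.** *There are a set $I$ of coordinates and an $\mathcal X$-valued statistic $Z$, depending only on coordinates outside $I$, such that, for all $x,y\in\mathcal X$,*
$$d(x,y)\le4d_I(x,y)+32\log N,\qquad\mathrm{pr}_x(Z=y)\le N^8e^{-H(x,y)/4}.$$

*Proof.* Put each coordinate in $I$ independently with probability $\frac12$. A sum of independent $[0,1]$-valued variables with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Apply this to the pairs with $d\ge32\log N$ and to those with $H\ge32\log N$. A union bound yields an $I$ for which the first inequality holds and $H_{I^c}\ge H/4-8\log N$ for all pairs.

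Let $Z$ maximise the likelihood of the coordinates in $I^c$ over $\mathcal X$. Then $\mathrm{pr}_x(Z=y)\le\prod_{i\notin I}\{1-h_i(x,y)\}\le e^{-H_{I^c}(x,y)}$. □

Since $d^2\le2kH$, it follows that
$$\mathrm{pr}_x\{d(x,Z)>u\}\le N^9e^{-u^2/(8k)}.\tag{A1}$$
Hence $E_xd(x,Z)\le C(k\log p)^{1/2}$. For $f$ as in § 2·1, the means of $f(Z)$ under the two mixtures differ by at most $k\eta$. This proves (2·1).

### *Proof of* (2·2)

**LEMMA A2.** *Let $\nu$ be a signed measure on at most $N$ points of a Euclidean unit ball, with $\|\nu\|_1\le2$. Suppose that the tensors $\int v^{\otimes l}d\nu$ have Euclidean norm at most $\varepsilon$ for $0\le l\le2J$. If $t\ge J/4$ and $\Gamma$ is the centred normal law with covariance $(4t)^{-1}$ times the identity, then*
$$\|\nu*\Gamma\|_1^2\le6^JN^2\varepsilon^2+8Ne^{-J^2/(8t)}.$$

*Proof.* Let $\psi_v$ be the square root of the density of $\Gamma$ shifted by $v$. The operator $A=\int\psi_v\otimes\psi_v\,d\nu$ on $L_2$ has rank at most $N$. For $|g|\le1$, the integral $\int g\,d(\nu*\Gamma)$ is the trace of $A$ composed with multiplication by $g$. It is therefore at most $N^{1/2}$ times the Hilbert–Schmidt norm of $A$. Thus
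$$\|\nu*\Gamma\|_1^2\le N\iint e^{-t\|v-v'\|^2}d\nu(v)\,d\nu(v').\tag{A2}$$

We approximate the kernel by a truncated Chebyshev series, as in Sachdeva & Vishnoi (2014). Let $S$ be the difference of two independent Poisson variables with mean $t$, and let $T_l$ be the Chebyshev polynomials. The characteristic function of $S$ shows that $e^{-ts}=E\,T_{|S|}(1-s/2)$ for $0\le s\le4$.

Restricting the expectation to $|S|\le J$ gives a polynomial $\sum_{j\le J}c_js^j$. Its error is at most $\mathrm{pr}(|S|>J)\le2e^{-J^2/(8t)}$. The coefficients of $T_l(1-s/2)$ alternate in sign, so $\sum|c_j|4^j\le T_J(3)\le6^J$.

Expand $\|v-v'\|^{2j}$ into terms $\|v\|^{2a}\|v'\|^{2b}\langle v,v'\rangle^l$, whose coefficients have absolute sum $4^j$. Each term integrates to $\langle M_{al},M_{bl}\rangle$, where $M_{al}=\int\|v\|^{2a}v^{\otimes l}d\nu$. Now $M_{al}$ is the contraction of $\int v^{\otimes(2a+l)}d\nu$ with the orthogonal projection on the span of the tensors $v^{\otimes a}$. This projection has rank at most $N$, so $\|M_{al}\|\le N^{1/2}\varepsilon$. Substitution in (A2) completes the proof. □

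Put $L=\log(p+m)$. If $m\le C_0L$, then (2·2) follows from (2·1). We may therefore assume that $m>C_0L$, with $C_0$ a large absolute constant.

*Step 1: localisation.* For $z\in\mathcal X$, let $Y_z=\{x\in\mathcal X:H(x,z)\le8m\}$, and define
$$\nu_z(x)=\{G(x)-G'(x)\}\,\mathrm{pr}_x(Z=z)\quad(x\in Y_z),\qquad\Psi_z=\sum_{x\in Y_z}\nu_z(x)\bigotimes_{i\in I}x_i.$$
By Lemma A1, $\mathrm{pr}_x(x\notin Y_Z)\le N^9e^{-2m}\le\eta$. Comparing the joint laws of $Z$ and $(X_i)_{i\in I}$ under the two mixtures, we obtain
$$\sum_z\|\nu_z\|_1\le2,\qquad\sum_z\|\Psi_z\|_1\le4\eta.$$
In particular $\sum_z|\nu_z(Y_z)|\le4\eta$. For $f$ as in § 2·1, therefore,
$$\int f\,d(G-G')\le\sum_z\int\{f-f(z)\}\,d\nu_z+6k\eta.\tag{A3}$$
Fix $z$ and drop it from the notation $Y_z,\nu_z,\Psi_z$.

*Step 2: a Euclidean representation.* Identify the marginals with their densities relative to a dominating measure. Let $\Omega_i$ be the set where $z_i>0$ and $x_i\le2z_i$ for all $x\in Y$. Put $u_{xi}=(x_i/z_i-1)1_{\Omega_i}$, an element of $L_2(z_i)$. Pointwise comparison with $(x_i^{1/2}-z_i^{1/2})^2$ gives
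$$\|u_{xi}\|^2\le12h_i(x,z),\qquad z_i(\Omega_i^c)\le12\sum_{y\in Y}h_i(y,z),\qquad x_i(\Omega_i^c)\le2z_i(\Omega_i^c)+4h_i(x,z).$$
Consequently $\sum_i\|u_{xi}\|^2\le100m$ and $\sum_ix_i(\Omega_i^c)\le CNm$. Also
$$\tau_i(x,y)\le\|u_{xi}-u_{yi}\|+x_i(\Omega_i^c)+y_i(\Omega_i^c).\tag{A4}$$

Let $Q_i$ be the Gram matrix of $(u_{xi})_{x\in Y}$, and put $Q_S=\sum_{i\in S}Q_i$. A scalar added to a matrix denotes that multiple of the identity. Set
$$J=\lfloor m/20\rfloor,\qquad q=2J,\qquad\alpha=\{8q\log(2qN)\}^{-1}.$$

Starting from $S=I$, repeatedly remove any $i$ for which $\operatorname{tr}\{(Q_S+\eta)^{-1}Q_i\}>\alpha$. Each removal multiplies $\det(Q_S+\eta)$ by at most $e^{-\alpha}$. This determinant lies between $\eta^{|Y|}$ and $(100m+\eta)^{|Y|}$, so at most $CNm^2L$ coordinates are removed.

Write $Q=Q_S$ for the final set $S$. Put $v_x=Q^{1/2}e_x/(10m^{1/2})$, where the $e_x$ are the standard basis vectors. Then $\|v_x\|\le1$. Lemma A1, (A4) and the Cauchy–Schwarz inequality give
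$$d(x,y)\le40(km)^{1/2}\|v_x-v_y\|+CNm^2L\qquad(x,y\in Y).\tag{A5}$$

*Step 3: moments.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite matrices have order at most $N$ and norm at most $\kappa$, and that the mean of their sum is the identity. Then the least eigenvalue of the sum is below $\frac12$ with probability at most $Ne^{-1/(8\kappa)}$.

Assign the coordinates in $S$ independently and uniformly to blocks $B_1,\ldots,B_q$. Apply the inequality, with $\kappa=q\alpha$, to the matrices
$$q1(i\in B_b)(Q+\eta)^{-1/2}Q_i(Q+\eta)^{-1/2},$$
together with small deterministic pieces that sum to $\eta(Q+\eta)^{-1}$. A union bound gives an assignment for which
$$A_b:=qQ_{B_b}+\eta\succeq(Q+\eta)/2\qquad(1\le b\le q).$$

Let $U_b$ be the vector with entries $\sum_{i\in B_b}\{u_{yi}(X_i)-E_zu_{yi}(X_i)\}$, for $y\in Y$. Under $x\in Y$ it has mean $Q_{B_b}e_x$ and covariance at most $2Q_{B_b}$. Put
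$$V_b=qQ^{1/2}A_b^{-1}U_b/(10m^{1/2}).$$
Since $\|Q^{1/2}A_b^{-1/2}\|^2\le2$ and $A_b\succeq\eta$, we have $\|E_xV_b-v_x\|\le\eta^{1/2}$. The covariance of $V_b$ has operator norm at most $4q/(100m)\le1$. Its second-moment matrix therefore has operator norm at most $5$.

For a unit tensor $a$ of order $l\le q$, let $g=\langle a,V_1\otimes\cdots\otimes V_l\rangle$. Independence of the blocks gives
$$E_xg^2\le5^l,\qquad|E_xg-\langle a,v_x^{\otimes l}\rangle|\le l2^{l-1}\eta^{1/2}.$$
Moreover $|\int g\,d\Psi|^2\le\|\Psi\|_1\int g^2d|\Psi|\le8\cdot5^l\eta$. Hence
$$\Big\|\int v_x^{\otimes l}\,d\nu(x)\Big\|\le4\cdot3^l\eta^{1/2}\qquad(0\le l\le2J).$$

*Step 4: conclusion.* Apply Lemma A2 to the image $\tilde\nu$ of $\nu$ under $x\mapsto v_x$, with $t=J^2/(100L)$. For large $C_0$ we have $t\ge J/4$. Since $486^J\eta\le e^{-m/2}$, the lemma gives $\|\tilde\nu*\Gamma\|_1\le Ce^{-5L}$.

Add noise with law $\Gamma$ to $v_x$, and let $\hat x\in Y$ index the nearest of the points $v_y$, with a fixed rule for ties. Then $\mathrm{pr}(\|v_{\hat x}-v_x\|>u)\le Ne^{-tu^2/2}$, so $E\|v_{\hat x}-v_x\|\le CL/m$. On $Y$ we have $|f-f(z)|\le4(km)^{1/2}$. Comparing $f(x)$ with $Ef(\hat x)$ and using (A5), we find that
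$$\Big|\int\{f-f(z)\}\,d\nu\Big|\le CL\{(k/m)^{1/2}+Nm^2\}\|\nu\|_1+C(km)^{1/2}e^{-5L}.$$
Summing over $z$ in (A3) proves (2·2). □

### *Proof of* (2·3)

**LEMMA A3.** *Under the conditions of Theorem 1, let $0<\lambda\le\frac12$, $L=\log(N/\lambda)$ and $D=CL^{11}\{L+(k/m)^{1/2}\}$. For $A\subset\mathcal X$, put $A^D=\{x\in\mathcal X:d(x,A)\le D\}$. Then*
$$G(A)\le G'(A^D)+2\lambda+\eta^{9/10}.$$

We first deduce (2·3). For $j\ge1$, let $D_j$ correspond to $\lambda_j=e^{-j}/N$. For $f$ as in § 2·1,
$$\int f\,d(G-G')=\int_0^k\{G(f>t)-G'(f>t)\}\,dt.$$
Apply the lemma to $A=\{f>t\}$. If $t$ is within $D_2$ of $f(\mathcal X)$, the integrand is at most $G'(t-D_1<f\le t)+2\lambda_1+\eta^{9/10}$. If the distance lies in $(D_j,D_{j+1}]$, where $j\ge2$, then $A^{D_j}=A$ and the integrand is at most $2\lambda_j+\eta^{9/10}$. The points within $D_{j+1}$ of $f(\mathcal X)$ have measure at most $2ND_{j+1}$. Thus
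$$W\le D_1+4\sum_{j\ge1}e^{-j}D_{j+1}+k\eta^{9/10},$$
which gives (2·3).

*Detectors.* To prepare for the proof of Lemma A3, fix $z\in\mathcal X$, $Y\subset\mathcal X$, $\gamma>0$ and a partition of $I$ into blocks. For a bounded statistic $g$ that uses a set $S$ of coordinates, define its *size* as
$$\sup_x|E_xg|\exp\Big\{-\frac{\gamma^2}2\sum_{i\in S}\tau_i(x,z)^2\Big\},$$
where the supremum is over all product laws. Size is subadditive, does not increase when $S$ is enlarged, and is submultiplicative for statistics that use disjoint coordinates. Taking point masses shows that $\sup|g|$ is at most $e^{\gamma^2k/2}$ times the size.

Let $\phi:Y\to\mathbb R$. Call $g$ a *detector* for $\phi$, with level $s$, width $w$ and error $\delta$, if, for every $x\in Y$,
$$0\le E_xg\le1,\qquad E_xg\le\delta\ \text{ if }\phi(x)\le s,\qquad E_xg\ge1-\delta\ \text{ if }\phi(x)\ge s+w.$$
For $\beta\ge1$, write $\phi\in\mathcal D(w,b,\beta)$ if, at every level and on every choice of $b$ blocks, there is a detector with width $w$, error $\frac13$ and size at most $e^\beta$. Replacing $g$ by $1-g$ shows that this class is closed under negation.

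Errors can be reduced by majority vote. Given an odd number $t$ of such detectors on disjoint sets of blocks, form
$$\sum_{|S|>t/2}\ \prod_{l\in S}g_l\prod_{l\notin S}(1-g_l),$$
where $S$ ranges over subsets of $\{1,\ldots,t\}$. Its mean is the probability of a majority of successes in independent trials with probabilities $E_xg_l$. It is therefore a detector with error $e^{-t/18}$, and its size is at most $e^{3\beta t}$.

The next lemma uses random isolation (Valiant & Vazirani, 1986), as in the probabilistic polynomials of Beigel et al. (1991). Additional damping factors keep the mean bounded when the inputs are neither near zero nor near one.

**LEMMA A4.** *Put $J=\lceil\log_2N\rceil$. The maximum and the minimum of at most $N$ functions in $\mathcal D(w,b,\beta)$ belong to $\mathcal D\{(2J+3)w,\ CL^4b,\ CL^4\beta\}$.*

*Proof.* It suffices to treat $\phi=\max_a\phi_a$. Fix a level $s$. For $0\le j\le J+1$, put
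$$s_j=s+2jw,\qquad n_j=2^{J-j},\qquad O_j(x)=\{a:\phi_a(x)>s_j\}.$$
Call $x$ *sparse* if $|O_j(x)|\le n_j$ for all these $j$. Any other $x$ has an index $j(x)\le J$ at which $|O_j(x)|\le n_j$ and $|O_{j+1}(x)|>n_j/2$. If $\phi(x)\ge s+(2J+3)w$, then $x$ is not sparse.

Let $T=\lceil100L\rceil$ and $K=(J+1)T$. For $0\le j\le J$ and $1\le l\le T$, form a set $S_{jl}$ by including each $a$ independently with probability $1/(2n_j)$. We can fix these sets so that both of the following hold.

(i) For each sparse $x$, $\sum_{j,l}|S_{jl}\cap O_j(x)|\le3K/4$.

(ii) For each other $x$, and $j=j(x)$, at least $T/16$ of the sets $S_{jl}$ meet $O_j(x)$ in exactly one point, which lies in $O_{j+1}(x)$.

Indeed, the sum in (i) has mean at most $K/2$, and each set in (ii) succeeds with probability at least $\frac18$. By Chernoff's inequalities, failure at a given $x$ has probability at most $e^{-T/64}<1/N$.

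Put $\delta=N^{-32(J+1)}/(200K)$. Majority votes of $O(L^2)$ detectors give detectors $u_{aj}$ and $v_{aj}$ for $\phi_a$, with error $\delta$ and respective levels $s_j$ and $s_j+w$. Whatever blocks they use, $E_xv_{aj}\le E_xu_{aj}+\delta$ on $Y$. Define
$$V_{jl}=\sum_{a\in S_{jl}}v_{aj},\qquad U_r=\sum_{j,l}\sum_{a\in S_{jl}}u_{aj},\qquad P=\prod_{j,l}(1-V_{jl})\prod_{r=1}^K(1-U_r/K).$$
Each of the $2K$ factors of $P$ is built on its own $O(L^2b)$ blocks, which are shared by the summands within it. Thus $E_xP$ is the product of the means of the factors. Each of these means has modulus at most $N$.

If $\phi(x)\le s$, then $E_xP\ge1-2KN\delta\ge0{\cdot}99$.

If $x$ is not sparse, then by (ii) at least $T/16$ of the means have modulus at most $N\delta$. Hence $|E_xP|\le N^{2K}\delta^{T/16}\le0{\cdot}01$.

If $x$ is sparse, then by (i), for every $r$,
$$\sum_{j,l}E_xV_{jl}-KN\delta\le E_xU_r\le K.$$
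Using $|1-v|\le e^v$ for $v\ge0$, and $0\le1-u\le e^{-u}$ for $u\le1$, we obtain $|E_xP|\le e^{KN\delta}\le1{\cdot}01$.

Take a second version $P'$ on new blocks. Then
$$1-(1{\cdot}01+P)(1{\cdot}01+P')/(2{\cdot}02)^2$$
is a detector with the required width and error $\frac13$. It involves $O(L^2)$ factors, each using $O(L^2b)$ blocks and having size $\exp\{O(L^2\beta)\}$. □

*Proof of Lemma A3.* We may assume that $A$ is nonempty. If $m\le C_0L^{10}$, use the test $1\{d(Z,A)\le D/2\}$. By (A1) it errs with probability at most $\lambda$ on $A$ and off $A^D$, provided that the constant in $D$ is large relative to $C_0$. The result follows in this case, so suppose that $m>C_0L^{10}$.

With a large absolute constant $C_1$ and a small one $c$, set
$$q=\lceil C_1L^9\rceil,\qquad\Lambda=e^{C_1L^{10}},\qquad r=8(\log\Lambda+10L+2),$$
$$\gamma=\min\big[c/L,\ \{m/(10k)\}^{1/2}\big],\qquad w=40q/\gamma,\qquad D_0=(2J+3)^2w.$$
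We choose $C_1$ first, and then $c$ and $C_0$.

*Step 1: linear contrasts.* For $a,y\in\mathcal X$, choose sets $E_i$ with $y_i(E_i)-a_i(E_i)=\tau_i(a,y)$, and put
$$\ell_{ay}(x)=\sum_{i\in I}\{x_i(E_i)-a_i(E_i)\},\qquad\phi_{ay}=\min(|\ell_{ay}|,D_0).$$
We have $|\ell_{ay}(x)|\le d_I(a,x)$, with equality when $y=x$. Hence
$$\min_{a\in A}\max_{y\in\mathcal X}\phi_{ay}(x)=\min\{d_I(x,A),D_0\}.\tag{A6}$$

Fix $z$, let $Y=\{x\in\mathcal X:H(x,z)\le r\}$, and write $\theta_i=x_i(E_i)-z_i(E_i)$. For $x\in Y$ we have $|\theta_i|\le1$ and $\sum_i\theta_i^2\le2r\le CqL$. Assign the coordinates of $I$ independently and uniformly to $q$ blocks. Bernstein's inequality and a union bound give a partition such that, for all blocks $B$, all $a,y$ and all $x\in Y$,
$$\sum_{i\in B}\theta_i^2\le CL,\qquad\Big|\sum_{i\in B}\theta_i-\frac1q\sum_{i\in I}\theta_i\Big|\le CL.\tag{A7}$$

*Step 2: a detector on one block.* Put $\xi=\gamma\ell_{ay}/q$ and $\iota=\sqrt{-1}$. For $0\le t\le1$, let
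$$M_t=e^{\iota t\xi(z)}\prod_{i\in B}\big[1+\iota t\gamma\{1(X_i\in E_i)-z_i(E_i)\}\big].$$
Since $|1+\iota u|\le e^{u^2/2}$ for real $u$, this statistic has size at most one. Since $|\log(1+\iota u)-\iota u|\le u^2/2$, the bounds (A7) give
$$|E_xM_t-e^{\iota t\xi(x)}|\le Ct\gamma L\qquad(x\in Y).\tag{A8}$$

The convolution of $1_{[-\sigma,\sigma]}$ with the Fejér density $(1-\cos u)/(\pi u^2)$ is
$$F_\sigma(u)=\frac2\pi\int_0^1(1-t)\frac{\sin\sigma t}t\cos(tu)\,dt.$$
It lies in $[0,1]$, is at least $0{\cdot}9$ for $|u|\le\sigma-20$, and is at most $0{\cdot}1$ for $|u|\ge\sigma+20$.

Given a level $0\le s<D_0$, take $\sigma=\gamma s/q+20\le40(2J+3)^2+20$. Replace $\cos(tu)$ in the integral by the real part of $M_t$, to obtain a statistic $F$ of size at most $\sigma$. By (A8), $E_xF$ is within $0{\cdot}1$ of $F_\sigma\{\xi(x)\}$ on $Y$ if $c$ is small. Then $(1{\cdot}1-F)/1{\cdot}2$ is a detector for $\phi_{ay}$ with width $w$ and error $\frac13$.

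For $s<0$ use the constant one, and for $s\ge D_0$ use zero. Thus $\phi_{ay}\in\mathcal D(w,1,CL)$, where this last $C$ does not depend on $C_1$.

*Step 3: assembly.* Apply Lemma A4 twice to (A6), and then take a majority vote of $O(L)$ detectors. For large $C_1$ this uses at most $q$ blocks. It gives a detector $g_z$ for (A6) with level zero, width $D_0$, error $\lambda/2$ and size at most $\Lambda$.

Put $g=\sum_z1(Z=z)g_z$. Since $Z$ and $g_z$ use disjoint coordinates,
$$E_xg=\sum_z\mathrm{pr}_x(Z=z)E_xg_z.$$
For every $x$ we have $|E_xg_z|\le\Lambda e^{\gamma^2H(x,z)}$, and we may assume that $\gamma^2\le\frac18$. Lemma A1 therefore gives
$$\sum_{z:H(x,z)>r}\mathrm{pr}_x(Z=z)(1+|E_xg_z|)\le2N^9\Lambda e^{-r/8}\le\lambda/2.$$

Choose the constant in $D$ so that $D\ge4D_0+32\log N$. Then $d_I(x,A)\ge D_0$ off $A^D$. It follows that $E_xg$ lies in $[-\lambda,1+\lambda]$ on $\mathcal X$, is at most $\lambda$ on $A$, and is at least $1-\lambda$ off $A^D$. Hence
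$$G(A)-G'(A^D)\le2\lambda+\int g\,d(\Phi_{G'}-\Phi_G)\le2\lambda+2\Lambda e^{\gamma^2k/2}\eta.$$
Finally, $e^{\gamma^2k/2}\le e^{m/20}$, and $2\Lambda\le e^{m/20}$ for large $C_0$. The last term is therefore at most $\eta^{9/10}$. □

### *Proof of Theorem 2(b) and (c)*

The partitions in the definition of $\mathcal C$ can assign $n$ given points to cells in at most $(n+1)^{kp^2}$ ways. For each assignment, membership is determined by the signs of $n$ polynomials of degree $k$ in $v=2pk(p^2+1)\le n$ variables. Such polynomials have at most $(8ekn/v)^v$ sign patterns (Warren, 1968; Goldberg & Jerrum, 1995). The Vapnik–Chervonenkis inequality thus gives
$$E\|\hat\Phi-\Phi_G\|_{\mathcal C}\le C(p^3k\,n^{-1}\log n)^{1/2}\le Ck^{-1/2}n^{-1/20}(\log n)^{1/2}.$$

Put $\eta=k^{-1/2}n^{-1/25}$. By the bounded differences inequality, $\|\hat\Phi-\Phi_G\|_{\mathcal C}\le\eta/3$ except with probability at most $\exp(-cn\eta^2)\le n^{-1}$. Outside this exceptional event, $\|\Phi_{\hat G}-\Phi_G\|_{\mathcal C}\le\eta$.

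For each coordinate, and each pair consisting of a class of $G$ and a class of $\hat G$, choose a point at which their distribution functions differ by at least half their Kolmogorov distance. Discretise each coordinate at these points, of which there are at most $p^2$.

The union of the cells on which one discretised mixture exceeds the other belongs to $\mathcal C$. The discretised mixtures are therefore within $\eta$ in total variation distance, and Theorem 1 applies to them. A coupling of the discretised classes lifts to a coupling of the original classes, so $\Delta(\hat G,G)\le2W/k$, where $W$ refers to the discretised mixtures.

Since $k\le n^{9/20}$, we have
$$(\log n)/25\le m\le\log n,\qquad\eta^{9/10}+n^{-1}\le C(k\log n)^{-1/2}.$$
As $\Delta\le1$, part (c) follows from (2·1) and (2·3). For part (b), note that $\log(p+m)\le2\log p$, and that $k\ge p^2(\log n)^5$ implies $pm^2\le(k/m)^{1/2}$. Now apply (2·2). □
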